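\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tb}{\widetilde\beta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Forcing Composition, the Mean Anomaly, and the Shape of Warming: Identifying Distributional Cointegration from a Scalar Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional cointegration links the log-ratio transform of a temperature density to a vector of integrated forcings. It was introduced to recover changes of shape that the mean temperature is thought to leave unidentified. We ask whether the mean really does lose them, and show that with two or more forcings it generically does not. For real-analytic response functions that satisfy a mild regularity condition and are not all proportional, the regression of the mean on the forcings determines every response function. For generic smooth responses, the first two conditional moments of the mean suffice. The law of the functional disturbance is unknown throughout and may be Gaussian. By contrast, if all forcings share one nonmonotone response, infinitely many responses generate exactly the same path of means. With two forcings, one path of means yields a strongly consistent estimator, even under endogeneity. In a finite Fourier space, the responses can be estimated up to one common factor at rate $T^{-1/2}$. Disaggregating the predictor can therefore replace observation of the density for the purpose of identification.
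\end{abstract}

\section{Introduction}\label{sec:intro}

The cross-section of local temperature anomalies has changed in spread as well as in level \citep{chang2020}. Such changes can be modeled linearly after the centered log-ratio (CLR) transformation \citep{egozcue2006,seobeare2019}, which removes constraints that severely restrict additive models for densities and quantile functions \citep{seo2026}. \citet{namseo2026} regress the CLR-transformed anomaly density on two integrated forcing portfolios, CO$_2$ and non-CO$_2$. They call the relation between-cointegration when the functional disturbance is stationary. Their estimates give the two portfolios differently shaped responses, and they reject the restriction that the responses coincide.

That study enlarges the usual scalar regression twice, from a mean to a density and from a forcing index to a forcing vector. Its authors argue that neither enlargement can stand in for the other, because a scalar response leaves the reshaping of the distribution unidentified. This is true of a linear regression for the mean. Their model, however, makes the mean a nonlinear function of the forcings. We ask how much that function reveals. Suppose that the model holds, the forcings are recorded separately, and every density is discarded once its mean has been computed. Can the response functions still be recovered?

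We show that they can. View the response functions as the coordinates of a curve, traced out as the anomaly runs over its support. If this curve is analytic, regular, and not contained in a line, it is determined by the regression function of the mean. This covers almost every response in the Fourier space used by \citet{namseo2026}. For a generic curve that is only smooth, the regression function determines the curve up to reparametrization, and the conditional variance of the mean fixes the parametrization. Neither result requires knowledge of the intercept or of the law of the disturbance.

Under a common nonmonotone response the conclusion is reversed. The curve then doubles back along a line, and we construct infinitely many other responses that reproduce every observed mean exactly. Hence the information loss that motivates the density model does occur under the restriction that \citet{namseo2026} reject, and generically disappears when that restriction is dropped.

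The closest earlier results concern simpler inverse problems. \citet{stoker1984} recovers a micro relation from aggregate means when the family of cross-sectional distributions is given. Here the family is the unknown. \citet{sampson1975} shows that an exponential family is determined by the mean of its sufficient statistic, and \citet{furuya2026} apply the same principle to attention maps. We observe the mean of one scalar that is not the sufficient statistic, and the sufficient statistic is what we wish to find. Identifiability of softmax-gated mixtures \citep{jiang1999,nguyen2025} concerns finitely many components with nonrandom weights. Our problem has a continuum of components, whose weights are redrawn every period from an unknown law. We know of no previous identification result for that setting.

The proof rests on the fact that a smooth disturbance changes the amplitudes in an exponential expansion of the mean but leaves the exponents unchanged. Reading geometry from such exponents, under a condition that excludes coincidences among them, follows the use of the wave trace in inverse spectral theory \citep{duistermaat1975}. Our estimation argument relies on recurrence, as does earlier work on bounded and nonparametric responses to integrated regressors \citep{park2000,wang2009}.

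Section~\ref{sec:model} describes the observables and gives an example. Section~\ref{sec:framework} presents the identification and estimation results, and Section~\ref{sec:conclude} concludes. Formal statements and all proofs are in the Supplement.

\section{The model and the information in its mean}\label{sec:model}

\subsection{Response, predictor, and observables}

Let $f_t$ be a positive density on $[a,b]$, and let $Y_t$ be $\log f_t$ minus its average over $[a,b]$. For a forcing vector $x_t\in\R^d$, between-cointegration is the relation
\begin{equation}\label{eq:model}
Y_t(s)=\beta_0(s)+\sum_{k=1}^d\beta_k(s)x_{k,t}+U_t(s),
\end{equation}
where $U_t$ is stationary with mean zero and each function integrates to zero. We call $\beta=(\beta_1,\ldots,\beta_d):[a,b]\to\R^d$ the \emph{response curve}. Its \emph{rank} is the dimension of the span of $\beta_1,\ldots,\beta_d$, so a common response has rank at most one.

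Write $V_t=\beta_0+U_t$. We observe only $x_t$ and the mean of $f_t$,
\begin{equation}\label{eq:mean}
\bar y_t=m(x_t;\beta,V_t),\qquad
m(x;\beta,V)=\frac{\int_a^b s\,e^{x\cdot\beta(s)+V(s)}\,ds}{\int_a^b e^{x\cdot\beta(s)+V(s)}\,ds}.
\end{equation}
With $V$ distributed as $V_t$, define the \emph{moment surfaces}
\begin{equation}\label{eq:surfaces}
M_p(x)=\E\{m(x;\beta,V)^p\},\qquad p=0,1,2.
\end{equation}
If $U_t$ is independent of $x_t$, then $M_p(x)=\E(\bar y_t^{\,p}\mid x_t=x)$. Section~\ref{sec:estimation} shows that for $d=2$ the surfaces can be recovered without independence. They are real analytic, so knowing them on a set of positive Lebesgue measure is the same as knowing them everywhere.

\subsection{What the mean retains: an example}

Let $[a,b]=[-\pi,\pi]$, $V=0$, and $\beta(s)=R(\cos s,\sin s)$ with $R>0$. Take $\theta=(\cos s_0,\sin s_0)$ with $0<s_0<\pi$. Substituting $u=s-s_0$ and using periodicity gives
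\begin{equation}\label{eq:circle}
m(r\theta)-s_0
=-\frac{2\pi\int_{\pi-s_0}^{\pi}e^{rR\cos u}\,du}{\int_{-\pi}^{\pi}e^{rR\cos u}\,du}
\sim-\frac{1}{\sin s_0}\sqrt{\frac{2\pi}{Rr}}\;e^{-rR(1+\cos s_0)}
\end{equation}
as $r\to\infty$. The radius $R$, which governs the dispersion of the density, is invisible at every polynomial order in $1/r$. It appears in the exponent, which equals the drop in $\theta\cdot\beta$ from its maximum to the endpoints. In general such terms lie beneath an infinite power series with unknown random coefficients. The main task is to show that they can be extracted after the disturbance has been averaged out.

\section{Statistical Framework}\label{sec:framework}

\subsection{Model and assumptions}

The disturbance is assumed to have smooth paths whose $C^k$ norms have sub-Gaussian tails (Assumption~\ref{as:noise}). Every Gaussian law on smooth functions qualifies. The response curve is assumed to be \emph{regular} (Assumption~\ref{as:curve}): it is smooth, has nonzero velocity, and crosses itself only transversally. It may also close up, as it does in a Fourier basis. Both assumptions are imposed on the true model and on the competing models.

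For a direction $\theta$, the \emph{nodes} of $\theta\cdot\beta$ are its critical points and the two endpoints. The \emph{gap} of a node is the amount by which $\theta\cdot\beta$ at that node falls short of its maximum. A regular curve is \emph{nonresonant} if it is curved on a dense set and, for almost every $\theta$, the gaps of the nonmaximizing nodes are linearly independent over $\mathbb Q$. For $d\ge2$, an arbitrarily small random perturbation of any smooth curve is almost surely nonresonant (Proposition~\ref{prop:generic}).

\subsection{Identification from the mean}

Theorem~\ref{thm:analytic} shows that $M_1$ identifies a real-analytic regular curve of rank at least two among all real-analytic regular curves. Theorem~\ref{thm:smooth} shows that $M_1$ and $M_2$ identify a nonresonant curve among \emph{all} regular curves. If the disturbance is known to be Gaussian, they also identify $\beta_0$, and hence the whole long-run density at every forcing level. The argument has three steps.

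\begin{description}[style=nextline,leftmargin=1em]
\item[Step 1: Expanding the mean along a ray]
The numerator and denominator of $m(r\theta)$ receive one contribution from each node. Their ratio is a formal series in terms $e^{-gr}r^\kappa$, where $g$ is a sum of gaps. The coefficients are random, but the exponents $g$ are not.

\item[Step 2: Extracting the expected coefficients]
For complex $r$ with large imaginary part, these terms oscillate at different frequencies and can be separated. The expectation cannot simply be continued to such $r$, since a Gaussian disturbance has no uniform bound that would keep the denominator away from zero. We show that the zeros lie to the left of a random curve whose position has all exponential moments. This suffices to recover every expected coefficient from the real axis (Proposition~\ref{prop:transfer}).

\item[Step 3: Rotating the direction]
Differentiating a gap with respect to $\theta$ gives a chord of the response curve. When $d\ge2$, every point of the curve is a node for some direction, so the gaps trace out the curve. The terms with exponent $2g$ in $M_1$ and $M_2$ carry the same unknown moment of the disturbance. Their ratio gives the anomaly value of the node with gap $g$.
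\end{description}

\subsection{Failure under a common response}

If all response functions are multiples of one nonmonotone function, two separate ranges of anomalies have the same responses. Mass can then be spread between these ranges without moving the mean. Theorem~\ref{thm:failure} turns this into an infinite-dimensional family of between-cointegrated models. They have different response functions and a strictly larger cross-sectional variance in every period, yet the same sequence $(x_t,\bar y_t)$. Every nonzero common response in a Fourier space is of this kind.

\subsection{Estimation from a single path}\label{sec:estimation}

For $d=2$ the forcing vector is recurrent. Theorem~\ref{thm:path} shows that local averages of $\bar y_t^{\,p}$ converge almost surely to local averages of $M_p$, even if $U_t$ depends on current and past forcing innovations. Minimum distance over a compact parameter set then gives a strongly consistent estimator of $\beta$. The case of two forcings is thus distinguished: it is the smallest dimension with rank two and the largest with recurrence.

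A simpler estimator is available in a finite Fourier space, for any $d\ge2$. When $x_t$ is large, $\bar y_t$ is close to the maximizer of $x_t\cdot\beta$, where $x_t\cdot\dot\beta$ vanishes. (A dot denotes differentiation in $s$.) This suggests the least-median estimator, in the manner of \citet{rousseeuw1984},
\begin{equation}\label{eq:lms}
\widehat\gamma\in\mathop{\rm argmin}_{\|\gamma\|=1}\ \mathop{\rm med}_{1\le t\le T}\left|\frac{x_t}{|x_t|}\cdot\dot\gamma(\bar y_t)\right|,
\end{equation}
where $\gamma$ ranges over the Fourier space. For almost every $\beta$ in that space, $\widehat\gamma$ estimates $\pm\beta/\|\beta\|$ at rate $T^{-1/2}$ (Theorem~\ref{thm:rate}). The shapes and relative sizes of all response functions are therefore estimable at a polynomial rate from the mean alone.

\section{The mean and the shape of warming: concluding remarks}\label{sec:conclude}

Under distributional cointegration, what the mean reveals depends on the composition of forcing. A common nonmonotone response cannot be recovered from the mean. Generic distinct responses can be recovered in full, because the forcing mix varies and probes the response curve from different directions.

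These results do not make density data dispensable in practice. They use the exact log-linear form \eqref{eq:model}. The rate $T^{-1/2}$ is slower than the rate $T$ that \citet{namseo2026} obtain from the densities, and we give no rate for the overall scale or for the nonparametric problem. Example~\eqref{eq:circle} suggests that these are poorly determined in short samples. We also leave open monotone responses of rank one, curves with cusps, and the parts of resonant nonanalytic curves that Theorem~\ref{thm:analytic} does not reach.

\begin{thebibliography}{99}
\bibitem[Aaronson(1997)]{aaronson1997} Aaronson, J. (1997). \emph{An Introduction to Infinite Ergodic Theory}. American Mathematical Society.
\bibitem[Chang et~al.(2020)]{chang2020} Chang, Y., R.~K. Kaufmann, C.~S. Kim, J.~I. Miller, J.~Y. Park, and S.~Park (2020). Evaluating trends in time series of distributions: A spatial fingerprint of human effects on climate. \emph{Journal of Econometrics} 214, 274--294.
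\bibitem[Chung and Fuchs(1951)]{chung1951} Chung, K.~L. and W.~H.~J. Fuchs (1951). On the distribution of values of sums of random variables. \emph{Memoirs of the American Mathematical Society} 6.
\bibitem[Duistermaat and Guillemin(1975)]{duistermaat1975} Duistermaat, J.~J. and V.~W. Guillemin (1975). The spectrum of positive elliptic operators and periodic bicharacteristics. \emph{Inventiones Mathematicae} 29, 39--79.
\bibitem[Egozcue et~al.(2006)]{egozcue2006} Egozcue, J.~J., J.~L. D\'iaz-Barrero, and V.~Pawlowsky-Glahn (2006). Hilbert space of probability density functions based on Aitchison geometry. \emph{Acta Mathematica Sinica} 22, 1175--1182.
\bibitem[Furuya et~al.(2026)]{furuya2026} Furuya, T., M.~V. de Hoop, and G.~Peyr\'e (2026). Universality and generalization of causal transformers across context lengths. arXiv:2609.35055.
\bibitem[Jiang and Tanner(1999)]{jiang1999} Jiang, W. and M.~A. Tanner (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks} 12, 1253--1258.
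\bibitem[Nam and Seo(2026)]{namseo2026} Nam, K. and W.-K. Seo (2026). Anthropogenic forcing, climate change, and the shape of warming: Statistical inference for distributional cointegration. arXiv:2609.16509.
\bibitem[Nguyen et~al.(2025)]{nguyen2025} Nguyen, H., N.~Ho, and A.~Rinaldo (2025). Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.
\bibitem[Park and Phillips(2000)]{park2000} Park, J.~Y. and P.~C.~B. Phillips (2000). Nonstationary binary choice. \emph{Econometrica} 68, 1249--1280.
\bibitem[Rousseeuw(1984)]{rousseeuw1984} Rousseeuw, P.~J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.
\bibitem[Sampson(1975)]{sampson1975} Sampson, A.~R. (1975). Characterizing exponential family distributions by moment generating functions. \emph{Annals of Statistics} 3, 747--753.
\bibitem[Seo(2026)]{seo2026} Seo, W.-K. (2026). Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
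\bibitem[Seo and Beare(2019)]{seobeare2019} Seo, W.-K. and B.~K. Beare (2019). Cointegrated linear processes in Bayes Hilbert space. \emph{Statistics \& Probability Letters} 147, 90--95.
\bibitem[Stein(1993)]{stein1993} Stein, E.~M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem[Stoker(1984)]{stoker1984} Stoker, T.~M. (1984). Completeness, distribution restrictions, and the form of aggregate functions. \emph{Econometrica} 52, 887--908.
\bibitem[Wang and Phillips(2009)]{wang2009} Wang, Q. and P.~C.~B. Phillips (2009). Structural nonparametric cointegrating regression. \emph{Econometrica} 77, 1901--1948.
\bibitem[Yosida(1980)]{yosida1980} Yosida, K. (1980). \emph{Functional Analysis}, 6th ed. Springer.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\bf Supplementary Appendix}

\section{Mathematical preliminaries}

\subsection{Notation and assumptions}

We write $\|\cdot\|_k$ for the norm of $C^k[a,b]$. Constants $C$ and $c$ are positive and nonrandom, and may change between occurrences. The symbol $O(\nu^{-\infty})$ means $O(\nu^{-n})$ for every $n$. A \emph{model} is a pair consisting of a centered curve $\beta$ and a law for $V$. Tildes mark the objects of a second model.

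\begin{assumption}\label{as:noise}
$V$ is a random element of $C^\infty[a,b]$. For every $k$ there is $\epsilon_k>0$ such that $\E\exp(\epsilon_k\|V\|_k^2)<\infty$.
\end{assumption}

\begin{assumption}[Regular curve]\label{as:curve}
$\beta\in C^\infty([a,b],\R^d)$ and $\dot\beta$ never vanishes. If $\beta(s)=\beta(t)$ with $s<t$, then one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $a<s<t<b$, and $\dot\beta(s)$, $\dot\beta(t)$ are linearly independent (a \emph{crossing});
\item $(s,t)=(a,b)$ and $\dot\beta(a)=\dot\beta(b)$ (the curve is \emph{closed}).
\end{enumerate}
\end{assumption}

Gaussian elements of $C^\infty[a,b]$ satisfy Assumption~\ref{as:noise} by Fernique's theorem. So do \emph{bounded} disturbances, meaning those for which each $\|V\|_k$ is at most a constant.

Adding a constant to $\beta$ or $V$ does not change $m$. For complex $x$ with $|\im x|\sup|\beta|\le\pi/3$, the real part of the denominator in \eqref{eq:mean} is at least half its value at $\re x$. Thus $m$ is holomorphic on a tube around $\R^d$ and bounded there uniformly in $V$. It follows that each $M_p$ is real analytic.

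We use three standard results.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R:vdc} Van der Corput's lemma \citep[Chapter VIII]{stein1993}: for real $\omega$,
\[
\Big|\int_\R A(y)e^{-i\omega y^2/2}\,dy\Big|\le C(1+|\omega|)^{-1/2}\|A\|_{W^{1,1}},
\]
where $\|A\|_{W^{1,1}}=\int(|A|+|A'|)$.
\item\label{R:mom} The bounded moment theorem \citep[Section VI.5]{yosida1980}: if $\Delta$ is continuous on $[0,L]$ and $\sup_{n\in\mathbb N}|\int_0^Le^{ny}\Delta(y)\,dy|<\infty$, then $\Delta=0$.
\item\label{R:hopf} Hopf's ratio theorem \citep[Section 2.2]{aaronson1997}: let $\Theta$ preserve a $\sigma$-finite measure $\mu$, and let $\varrho>0$ be integrable with $\sum_t\varrho\circ\Theta^t=\infty$ a.e. For $f\in L^1(\mu)$, the ratio $\sum_{t\le T}f\circ\Theta^t/\sum_{t\le T}\varrho\circ\Theta^t$ converges a.e. Its limit is the conditional expectation of $f/\varrho$, under $\varrho\,d\mu$, given the invariant sets.
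\end{enumerate}

\subsection{Admissible directions}

Let $\beta$ be regular and put $h=\theta\cdot\beta$. We call $\theta\in\R^d$ \emph{admissible} if three conditions hold: $\dot h(a)\dot h(b)\neq0$; $\ddot h\ne0$ at every zero of $\dot h$; and $h$ has distinct values at distinct nodes, apart from $h(a)=h(b)$ for a closed curve.

For a closed curve and admissible $\theta$, we have $\dot h(a)=\dot h(b)\ne0$, so the endpoints do not maximize $h$. In all cases, therefore, $h$ has a unique maximizer $s_0$. We denote the other nodes by $s_1,\ldots,s_J$, and use the subscripts $a$ and $b$ for the endpoints.

By the implicit function theorem, a nondegenerate interior node moves smoothly with $\theta$, while the endpoints stay fixed. Hence
\begin{equation}\label{eq:envelope}
\nabla_\theta\{\theta\cdot\beta(s_j(\theta))\}=\beta(s_j(\theta)),\qquad
\nabla_\theta s_j=-\frac{\dot\beta(s_j)}{\theta\cdot\ddot\beta(s_j)}\ne0,
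\end{equation}
where the first identity holds for all nodes and the second for interior nodes.

\begin{lemma}\label{lem:adm}
For a regular curve, the admissible directions form an open set of full measure.
\end{lemma}

\begin{proof}
Openness follows from the implicit function theorem. Crossings are isolated by transversality. They cannot accumulate at the diagonal because $\dot\beta\ne0$, nor at $(a,b)$ because $\dot\beta(a)=\dot\beta(b)\neq0$ for a closed curve. So there are finitely many.

Apply Sard's theorem to the projection $(\theta,s)\mapsto\theta$ on the manifold $\{\theta\cdot\dot\beta(s)=0\}$. It shows that all interior critical points are nondegenerate for almost every $\theta$. Discard also the finitely many hyperplanes $\dot\beta(s)^\perp$ with $s$ an endpoint or a member of a crossing. For the remaining $\theta$, distinct nodes have distinct images under $\beta$, except for the endpoints of a closed curve. By \eqref{eq:envelope}, the difference of the two node values has nonzero gradient, so it vanishes only on a null set.
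\end{proof}

\section{Exponential expansion of the mean}

Fix a model satisfying Assumptions~\ref{as:noise} and~\ref{as:curve} and an admissible $\theta$. Put $\phi=h(s_0)-h\ge0$, so that the gaps are $g_j=\phi(s_j)$. Let $g_{\min}=\min_{j\ge1}g_j>0$. Set $\alpha_j=1/2$ for interior nodes and $\alpha_j=1$ for endpoints. For $z=\rho+i\tau$ define
\begin{gather*}
I(z;u)=\int_a^bu(s)e^{-z\phi(s)}\,ds,\qquad w=e^{V-V(s_0)},\\
Z(z)=I(z;w),\qquad N(z)=I(z;(s-s_0)w),\qquad F=N/Z.
\end{gather*}
For real $r$ we have $F(r)=m(r\theta;\beta,V)-s_0$. By Assumption~\ref{as:noise}, each $\|w\|_k$ has finite moments of all orders.

\subsection{Node contributions and a zero-free region}

The first lemma is the method of stationary phase, in a form that is uniform over a quadrant.

\begin{lemma}\label{lem:sp}
There are linear functionals $\ell_{jk}$, with $|\ell_{jk}(u)|\le C\|u\|_{2k+1}$, such that for every $n\ge1$ and all $\rho,\tau\ge0$ with $|z|\ge1$,
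\begin{equation}\label{eq:sp}
\Big|I(z;u)-\sum_{j=0}^Je^{-g_jz}z^{-\alpha_j}\sum_{k<n}\ell_{jk}(u)z^{-k}\Big|\le C_n\|u\|_{2n}|z|^{-n}.
\end{equation}
Moreover $\ell_{j0}(u)=c_ju(s_j)$, where $c_a=1/\dot\phi(a)$ and $c_b=-1/\dot\phi(b)$. At an interior node, $c_j=|2\pi/\ddot\phi(s_j)|^{1/2}$ if $\ddot\phi(s_j)>0$, and $c_j$ is $i$ times this number otherwise.
\end{lemma}

\begin{proof}
Near an interior node choose an increasing coordinate $v$ with $\phi=g_j\pm v^2/2$. Define $\chi_j$ by $\chi_j\,ds=|\ddot\phi(s_j)|^{-1/2}\chi(v)\,dv$, where the cutoff $\chi$ equals one near zero. Then $\chi_j(s_j)=1$. We take the supports to be disjoint and contained in $(a,b)$.

Let $P(z)=\int\chi(v)e^{\mp zv^2/2}\,dv$. Integration by parts gives
\[
P+2zP'=-\int v\chi'(v)e^{\mp zv^2/2}\,dv=O(e^{g_j\rho}|z|^{-\infty}).
\]
The bound holds because $\chi'$ vanishes near zero and $\mp v^2/2\le g_j$ on the support of $\chi$. Thus $(z^{1/2}P)'$ obeys the same bound. Integrate it along the circular arc from $i|z|$ to $z$, on which the real part is at most $\rho$, and evaluate $P(i|z|)$ by Fresnel's integral. This gives
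\[
I(z;\chi_j)=c_je^{-g_jz}z^{-1/2}+O(|z|^{-\infty}).
\]

Now write $u=\sum_ju(s_j)\chi_j+\dot\phi\,u_1$, with the sum over interior nodes. The zeros of $\dot\phi$ are simple, so $\|u_1\|_k\le C\|u\|_{k+1}$. Integration by parts yields
\[
I(z;u)=\sum_ju(s_j)I(z;\chi_j)+\frac{c_au(a)e^{-g_az}+c_bu(b)e^{-g_bz}}{z}+\frac{I(z;\dot u_1)}{z}.
\]
Iterate $n$ times, and bound the last integral using $|e^{-z\phi}|\le1$.
\end{proof}

\begin{lemma}\label{lem:zero}
There are constants $c,\lambda_0>0$ and a random variable $\sigma\ge1$, with $\E e^{L\sigma}<\infty$ for every $L$, such that
\[
|Z(z)|\ge c|z|^{-\alpha_0}\quad\text{and}\quad|F(z)|\le1\qquad\text{whenever }\rho\ge\sigma+\lambda_0\log(1+|\tau|).
\]
\end{lemma}

\begin{proof}
Let $K=\|V\|_2$. We show that for every $\epsilon\in(0,1]$ there is $C_\epsilon>0$ such that the two bounds hold for
\begin{equation}\label{eq:region}
\rho\ge\epsilon K^2+C_\epsilon+\lambda_0\log(1+|\tau|),
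\end{equation}
with $c$ and $\lambda_0$ independent of $\epsilon$. We may then take $\sigma=1+\inf_n(K^2/n+C_{1/n})$. It has all exponential moments, since $\E e^{LK^2/n}<\infty$ for large $n$.

Fix $\epsilon$. Below, $o(\cdot)$ refers to $\rho\to\infty$, uniformly over $\tau$ and $V$ with $K^2\le\rho/\epsilon$ and $\lambda_0\log(1+|\tau|)\le\rho$. In particular $K/\rho=o(1)$.

Split both integrals with a fixed cutoff $\chi$ equal to one near $s_0$. On the support of $1-\chi$ we have $\phi\ge c'>0$. Put $\lambda_0=2/c'$. That part of either integral is at most
\[
Ce^{2K-c'\rho}\le Ce^{2K-c'\rho/2}(1+|\tau|)^{-1}=o(|z|^{-1}).
\]

Suppose that $s_0$ is interior. Use a coordinate $s=s(v)$ with $\phi=v^2/2$, and put $v=y/\sqrt\rho$ and $\omega=\tau/\rho$. The part of $Z$ near $s_0$ equals
\[
\rho^{-1/2}\int A(y)e^{-i\omega y^2/2}\,dy,\qquad A(y)=\chi(s(v))\,s'(v)\,w(s(v))\,e^{-y^2/2}.
\]
Let $q=\dot V(s_0)s'(0)/\sqrt\rho$, so that $|q|\le C\epsilon^{-1/2}$. By Taylor's theorem, $\log w(s(v))=qy+O(Ky^2/\rho)$, and its derivative in $y$ is $q+O(K|y|/\rho)$. The factor $e^{-y^2/2}$ dominates these terms, and hence
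\[
\|A-s'(0)e^{qy-y^2/2}\|_{W^{1,1}}=o(1),\qquad\|(s(v)-s_0)A\|_{W^{1,1}}=o(1).
\]
From \ref{R:vdc} and the Gaussian integral,
\[
Z(z)=s'(0)\sqrt{2\pi/z}\,\exp\Big\{\frac{q^2}{2(1+i\omega)}\Big\}+o(|z|^{-1/2}),\qquad N(z)=o(|z|^{-1/2}).
\]
Since $q$ is real, the exponential has modulus at least one. Both bounds follow once $C_\epsilon$ is large.

If $s_0$ is an endpoint, use the coordinate $v=\phi$ and put $v=y/\rho$. The amplitude now converges to $|s'(0)|e^{-y}$ in $W^{1,1}(0,\infty)$. Replace \ref{R:vdc} by the elementary bound $|\int_0^\infty Ae^{-i\omega y}\,dy|\le C(1+|\omega|)^{-1}\|A\|_{W^{1,1}}$. This gives $Z=|s'(0)|/z+o(|z|^{-1})$ and $N=o(|z|^{-1})$.
\end{proof}

\subsection{Recovery of the expected coefficients}

Let $\mathsf Z$ and $\mathsf N$ be the formal series obtained from \eqref{eq:sp} for $Z$ and $N$ with $n=\infty$. Since $w(s_0)=1$, we have $\mathsf Z=c_0z^{-\alpha_0}(1+\mathsf R)$. Every monomial $e^{-gz}z^\kappa$ of $\mathsf R$ has either $g=0$ and $\kappa\le-1$, or $g\ge g_{\min}$ and $\kappa\le1/2$. The same is true of $z^{\alpha_0}\mathsf N$. The geometric series therefore defines
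\begin{equation}\label{eq:formal}
(\mathsf N/\mathsf Z)^p=\sum_{g\in G}\ \sum_{\kappa\in\frac12\mathbb Z}\Lambda^{(p)}_{g,\kappa}\,e^{-gz}z^\kappa,\qquad p=1,2.
\end{equation}
Here $G$ is the locally finite set of nonnegative integer combinations of the gaps, and $\kappa\le g/(2g_{\min})$ in every nonzero term. Each coefficient is a polynomial in finitely many of the $\ell_{jk}(w)$ and $\ell_{jk}((s-s_0)w)$, so it is integrable. We set $\Lambda^{(p)}_{g,\kappa}=0$ for $g\notin G$.

\begin{proposition}\label{prop:transfer}
Let two models satisfy Assumptions~\ref{as:noise} and~\ref{as:curve}, and let $\theta$ be admissible for both. If $M_1=\widetilde M_1$, then $s_0=\widetilde s_0$ and $\E\Lambda^{(1)}_{g,\kappa}=\E\widetilde\Lambda^{(1)}_{g,\kappa}$ for all $g$ and $\kappa$. If also $M_2=\widetilde M_2$, then $\E\Lambda^{(2)}_{g,\kappa}=\E\widetilde\Lambda^{(2)}_{g,\kappa}$.
\end{proposition}

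\begin{proof}
By Laplace's method and bounded convergence, $M_1(r\theta)\to s_0$ as $r\to\infty$. Hence $s_0=\widetilde s_0$, and $\E F(r)^p=\E\widetilde F(r)^p$ for real $r$ and the relevant $p$.

Fix $\lambda\ge\max(\lambda_0,3/g_{\min})$, and let $\Gamma$ be the random curve $\rho=\sigma+\lambda\log(1+|\tau|)$, oriented upward. For $\psi\in C^\infty(\R)$ supported in $[-L,L]$, put $\widehat\psi(z)=\int\psi(y)e^{zy}\,dy$. Then
\begin{equation}\label{eq:pw}
|\widehat\psi(z)|\le C_ne^{L\rho}(1+|z|)^{-n}\qquad(\rho\ge0,\ n\ge0).
\end{equation}
Define
\[
\mathcal D(\psi)=\frac1{2\pi i}\int_\Gamma F(z)^p\,\widehat\psi(z)\,dz,
\]
and define $\widetilde{\mathcal D}$ in the same way from the second model.

\medskip\noindent\emph{Step 1: $\E\mathcal D(\psi)=\E\widetilde{\mathcal D}(\psi)$.}
Let $k(y)=(2\pi i)^{-1}\int_\Gamma F^p\,\widehat\psi\,e^{zy}\,dz$, so that $k(0)=\mathcal D(\psi)$. By Lemma~\ref{lem:zero} and \eqref{eq:pw}, $k$ is continuous and $|k(y)|\le Ce^{(L+1)\sigma}$ for $y\le1$. The contour may be translated any distance to the right. Letting that distance grow shows that $k(y)=0$ for $y<-L$.

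For $r>0$, use the contour $\Gamma+r$, on which $\re z>r$. Fubini's theorem gives
\[
\int_{-L}^1k(y)e^{-ry}\,dy=\frac1{2\pi i}\int_{\Gamma+r}F(z)^p\,\widehat\psi(z)\,\frac{e^{z-r}}{z-r}\,dz.
\]
Suppose that $r\ge\sigma+1$. Moving the contour back to $\Gamma$ collects the residue $F(r)^p\widehat\psi(r)$. The distance from $r$ to $\Gamma$ is bounded below, so the remaining integral is at most $Ce^{(L+1)\sigma-r}$.

Suppose instead that $r<\sigma+1$. Then the left side and $F(r)^p\widehat\psi(r)$ are both at most $Ce^{(2L+1)\sigma}$ in modulus, because $|F(r)|\le b-a$. In both cases,
\[
\Big|\int_{-L}^1k(y)e^{-ry}\,dy-F(r)^p\widehat\psi(r)\Big|\le Ce^{(2L+2)\sigma}e^{-r}.
\]
Take expectations and subtract the corresponding relation for the second model. The continuous function $\Delta=\E k-\E\widetilde k$ then satisfies $\int_{-L}^1\Delta(y)e^{r(1-y)}\,dy=O(1)$ as $r\to\infty$. By \ref{R:mom}, $\Delta(0)=0$.

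\medskip\noindent\emph{Step 2: a finite expansion on $\Gamma$.}
On $\Gamma$ and for $j\ge1$,
\[
|e^{-g_jz}|\le e^{-g_{\min}\rho/2}(1+|\tau|)^{-3/2}\le C|z|^{-3/2}.
\]
Fix $n\ge2$, and put $H=1+\|w\|_{2n}$ and $R=z^{\alpha_0}Z/c_0-1$. By Lemma~\ref{lem:sp}, on the upper half of $\Gamma$ both $R$ and $z^{\alpha_0}N$ are $O(H/|z|)$. They differ from their truncated series by $O(H|z|^{1-n})$. By Lemma~\ref{lem:zero}, $|1+R|\ge c$. Using
\[
(1+R)^{-1}=\sum_{l<n}(-R)^l+(-R)^n(1+R)^{-1},
\]
we obtain, on the upper half of $\Gamma$,
\begin{equation}\label{eq:finite}
F(z)^p=\sum_{g,\kappa}\Lambda^{(p,n)}_{g,\kappa}e^{-gz}z^\kappa+O(H^C|z|^{1-n}).
\end{equation}
The sum is over a finite nonrandom set with $g\in G$ and $\kappa\le g/(2g_{\min})$, and its coefficients are $O(H^C)$. For fixed $(g,\kappa)$, we have $\Lambda^{(p,n)}_{g,\kappa}=\Lambda^{(p)}_{g,\kappa}$ for all large $n$.

\medskip\noindent\emph{Step 3: isolating one exponent.}
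Fix $g\in G\cup\widetilde G$. Take a smooth $\chi$, supported in some $[-L,L]$, that equals one near $g$ and zero near every other point of $G\cup\widetilde G$. Let $\psi_\nu(y)=\chi(y)e^{-i\nu y}$, so that $\widehat\psi_\nu(z)=\widehat\chi(z-i\nu)$, and let $\nu\to\infty$. On $\Gamma$, and between $\Gamma$ and the imaginary axis, \eqref{eq:pw} gives
\[
|\widehat\psi_\nu(z)|\le C_le^{L\sigma}(1+|\tau|)^{\lambda L}(1+|\tau-\nu|)^{-l}\qquad\text{for every }l.
\]
The part of $\Gamma$ with $|\tau-\nu|>\nu/2$ thus contributes $O(e^{L\sigma}\nu^{-\infty})$ to $\mathcal D(\psi_\nu)$. On the remaining arc, the error in \eqref{eq:finite} contributes $O(H^Ce^{L\sigma}\nu^{\lambda L+1-n})$.

For each monomial $e^{-g'z}z^\kappa$ in \eqref{eq:finite}, move that arc to the segment $i[\nu/2,3\nu/2]$. The horizontal sides contribute $O(e^{(L+1)\sigma}\nu^{-\infty})$. The segment contributes
\[
\frac{e^{-ig'\nu}}{2\pi}\int_{|u|\le\nu/2}e^{-ig'u}(i\nu+iu)^\kappa\,\widehat\chi(iu)\,du=e^{-ig'\nu}(i\nu)^\kappa\chi(g')+O(\nu^{-\infty}).
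\]
To see this, expand $(i\nu+iu)^\kappa$ in powers of $u$ and apply Fourier inversion. The term of order $l$ is a multiple of $\chi^{(l)}(g')$, which vanishes for $l\ge1$.

All the random factors in these bounds are integrable. For any $q$, a sufficiently large $n$ therefore gives
\[
e^{ig\nu}\,\E\mathcal D(\psi_\nu)=\sum_{\kappa>-q}\E\Lambda^{(p)}_{g,\kappa}\,(i\nu)^\kappa+O(\nu^{-q}).
\]
The same expansion holds for the second model. The conclusion follows from Step~1 and the uniqueness of asymptotic expansions.
\end{proof}

Call $g\in G\setminus\{0\}$ \emph{indecomposable} if it is not the sum of two nonzero elements of $G$. The indecomposable elements are gaps, and they generate $G$. For $j\ge1$ put $\delta_j=s_j-s_0\ne0$ and $A_j=(c_j/c_0)e^{V(s_j)-V(s_0)}$. The argument of $A_j$ is nonrandom, so $\E A_j\ne0$ and $\E A_j^2\ne0$.

\begin{lemma}\label{lem:lead}
The expected coefficients have the following properties.
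\begin{enumerate}[label=(\roman*)]
\item If $g_j$ is indecomposable, the largest $\kappa$ with $\E\Lambda^{(1)}_{g_j,\kappa}\ne0$ is $\alpha_0-\alpha_j$.
\item If $s_0$ is interior, $\min(g_a,g_b)$ is the smallest $g$ such that $\E\Lambda^{(1)}_{g,\kappa}\ne0$ for some noninteger $\kappa$.
\item If $g_1,\ldots,g_J$ are linearly independent over $\mathbb Q$, then with $\kappa_j=\alpha_0-\alpha_j$,
\[
\E\Lambda^{(1)}_{g_j,\kappa_j}=\delta_j\E A_j,\qquad
\E\Lambda^{(1)}_{2g_j,2\kappa_j}=-\delta_j\E A_j^2,\qquad
\E\Lambda^{(2)}_{2g_j,2\kappa_j}=\delta_j^2\,\E A_j^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf Z_je^{-g_jz}$ and $\mathsf N_je^{-g_jz}$ be the contributions of node $j$. Put $\mu_j=\mathsf N_j/\mathsf Z_j$ and $\mathsf r_j=\mathsf Z_j/\mathsf Z_0$. Then
\begin{equation}\label{eq:ratio}
\frac{\mathsf N}{\mathsf Z}=\mu_0+\frac{\sum_{j\ge1}(\mu_j-\mu_0)\,\mathsf r_je^{-g_jz}}{1+\sum_{j\ge1}\mathsf r_je^{-g_jz}}.
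\end{equation}
Here $\mu_0$, $\mu_j$, and $z^{\alpha_j-\alpha_0}\mathsf r_j$ are series in integer powers of $1/z$, with constant terms $0$, $\delta_j$, and $A_j$.

An indecomposable $g$ arises only from the terms linear in the $\mathsf r_j$. Its leading expected coefficient is $\sum_{j:g_j=g}\delta_j\E A_j$. This sum has a single nonzero term unless the nodes are the endpoints of a closed curve. In that case $c_a=-c_b$ and $\delta_a<0<\delta_b$, so the two terms have the same sign. This proves (i).

If $s_0$ is interior, products that involve only interior nodes contain only integer powers of $z$. The first product involving an endpoint is the linear term at $g=\min(g_a,g_b)$. Its leading power is $z^{-1/2}$, with the nonzero coefficient just computed. This proves (ii).

Under independence, $2g_j$ arises only as $g_j+g_j$. By \eqref{eq:ratio}, the coefficient of $e^{-2g_jz}$ is $-(\mu_j-\mu_0)\mathsf r_j^2$ for $p=1$ and $\{(\mu_j-\mu_0)^2-2\mu_0(\mu_j-\mu_0)\}\mathsf r_j^2$ for $p=2$. Their leading terms give (iii).
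\end{proof}

\section{Identification of the response curve}

\subsection{Exposed points and analytic responses}

Call $s\in(a,b)$ \emph{exposed} if, for some $\theta$, it is the unique maximizer of $\theta\cdot\beta$ and $\theta\cdot\ddot\beta(s)<0$.

\begin{theorem}\label{thm:analytic}
Let two models satisfy Assumptions~\ref{as:noise} and~\ref{as:curve}, with $M_1=\widetilde M_1$. Then $\beta$ and $\tb$ have the same derivative at every exposed point of $\beta$. If both curves are real analytic and $\beta$ has rank at least two, then $\beta=\tb$.
\end{theorem}

\begin{proof}
Let $s$ be exposed by $\theta^*$. For $\theta$ near $\theta^*$, the maximizer $s_0(\theta)$ is interior, smooth, and close to $s$. By Lemma~\ref{lem:adm}, there are open balls arbitrarily close to $\theta^*$ that consist of directions admissible for both curves.

On such a ball, each model has a fixed endpoint with the smaller gap. Call these $e$ and $\widetilde e$. Proposition~\ref{prop:transfer} and Lemma~\ref{lem:lead}(ii) give
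\[
\theta\cdot\{\beta(s_0(\theta))-\beta(e)\}=\theta\cdot\{\tb(s_0(\theta))-\tb(\widetilde e)\},
\]
and $s_0(\theta)$ is a critical point for both curves. Differentiating by \eqref{eq:envelope} shows that $(\beta-\tb)(s_0(\theta))$ is constant on the ball. Since $\nabla s_0\ne0$, the function $\beta-\tb$ is constant on an open interval. These intervals accumulate at $s$, which proves the first claim.

If the rank is at least two, there is $\theta\perp\beta(b)-\beta(a)$ with $\theta\cdot\beta$ nonconstant. After a change of sign if necessary, its maximum exceeds both endpoint values. This remains true for nearby admissible directions, so an exposed point exists. Hence $\beta-\tb$ is constant on an interval. By analyticity it is constant on $[a,b]$, and by centering it is zero.
\end{proof}

\subsection{Smooth responses}

Recall that a regular $\beta$ is nonresonant if $\dot\beta(s)$ and $\ddot\beta(s)$ are linearly independent for a dense set of $s$, and $g_1,\ldots,g_J$ are linearly independent over $\mathbb Q$ for almost every admissible $\theta$.

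\begin{theorem}\label{thm:smooth}
Let two models satisfy Assumptions~\ref{as:noise} and~\ref{as:curve}. Suppose that $\beta$ is nonresonant and $M_1=\widetilde M_1$.
\begin{enumerate}[label=(\roman*)]
\item There is a homeomorphism $\varpi$ of $[a,b]$ such that $\beta-\tb\circ\varpi$ is constant.
\item If also $M_2=\widetilde M_2$, then $\beta=\tb$.
\item If, in addition to (ii), both disturbances are Gaussian, then $\beta_0=\tb_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the set of directions that are admissible for both curves and for which the gaps of $\beta$ are independent. It has full measure. Translate the curves so that $\beta(a)+\beta(b)=0$ and $\tb(a)+\tb(b)=0$.

\medskip\noindent\emph{Step 1: matching critical values.}
Fix $\theta\in\mathcal A$. By Proposition~\ref{prop:transfer}, the set
\[
\Sigma=\{g>0:\ \E\Lambda^{(1)}_{g,\kappa}\ne0\text{ for some }\kappa\}
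\]
is the same for both models. It lies in $G$ and contains the indecomposable elements of $G$ by Lemma~\ref{lem:lead}(i). So it generates $G$. It likewise generates $\widetilde G$, and thus $G=\widetilde G$.

Each $g_j$ with $j\ge1$ is indecomposable by independence, and is therefore a gap of $\tb$. Since $s_0=\widetilde s_0$, Lemma~\ref{lem:lead}(i) shows that the two nodes with this gap are both interior or both endpoints. As $g_a\ne g_b$, it follows that $\{g_a,g_b\}=\{\widetilde g_a,\widetilde g_b\}$.

Our normalization gives $g_a+g_b=2\max\theta\cdot\beta$, so the two maxima agree. Hence every interior critical value of $\theta\cdot\beta$ is an interior critical value of $\theta\cdot\tb$. Also $|\theta\cdot\beta(a)|=|\theta\cdot\tb(a)|\neq0$ on $\mathcal A$. Therefore $\tb(a)=\pm\beta(a)\ne0$. The two curves have the same pair of endpoints, and neither is closed.

\medskip\noindent\emph{Step 2: matching the curves.}
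Consider the tangent lift $\mathcal T(s)=(\beta(s),\R\dot\beta(s))$, with values in the product of $\R^d$ and its projective space. Define $\widetilde{\mathcal T}$ similarly. Both lifts are continuous, and they are injective by Assumption~\ref{as:curve}.

Let $s^*\in(a,b)$ have $\dot\beta(s^*)$ and $\ddot\beta(s^*)$ independent. Choose $\theta^*\perp\dot\beta(s^*)$ with $\theta^*\cdot\ddot\beta(s^*)\ne0$. Near $\theta^*$ there is a smooth branch $s(\theta)$ of critical points with $s(\theta^*)=s^*$. In particular, the nodes associated with directions in $\mathcal A$ are dense in $[a,b]$.

Take a ball arbitrarily close to $\theta^*$ that is admissible for both curves. Let $\widetilde s_k(\theta)$ be the interior nodes of $\tb$ on it. By Step~1, the finitely many relatively closed sets
\[
\{\theta:\ \theta\cdot\beta(s(\theta))=\theta\cdot\tb(\widetilde s_k(\theta))\}
\]
cover a dense subset of the ball, and hence cover the ball. One of them therefore has interior points. There \eqref{eq:envelope} gives $\beta(s(\theta))=\tb(\widetilde s_k(\theta))$. Differentiating again, with $\nabla s\ne0$, shows that the tangent lines agree.

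It follows that $\mathcal T(s^*)$ lies in the compact set $\widetilde{\mathcal T}([a,b])$. By density the same holds for every point of $[a,b]$. Thus $\varpi=\widetilde{\mathcal T}^{-1}\circ\mathcal T$ is continuous and injective, and $\beta=\tb\circ\varpi$. The curves share their endpoints, and neither passes through an endpoint a second time. So $\varpi$ maps $\{a,b\}$ onto itself and is a homeomorphism. This proves (i).

\medskip\noindent\emph{Step 3: matching the anomaly values.}
The map $\varpi$ preserves tangent lines. For $\theta\in\mathcal A$, the nodes of $\tb$ are therefore exactly the points $\varpi(s_j)$, with the same gaps. Hence Lemma~\ref{lem:lead}(iii) applies to both models, and
\[
\delta_j=-\frac{\E\Lambda^{(2)}_{2g_j,2\kappa_j}}{\E\Lambda^{(1)}_{2g_j,2\kappa_j}}=\widetilde\delta_j
\]
by Proposition~\ref{prop:transfer}. Together with $s_0=\widetilde s_0$, this gives $\varpi(s_j)=s_j$ on a dense set. So $\varpi$ is the identity, and centering gives (ii).

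\medskip\noindent\emph{Step 4: the intercept.}
The constants $c_j$ and $\delta_j$ now agree. By Lemma~\ref{lem:lead}(iii), so do $\E e^{X_j}$ and $\E e^{2X_j}$, where $X_j=V(s_j)-V(s_0)$. For Gaussian $X_j$,
\[
\beta_0(s_j)-\beta_0(s_0)=\E X_j=2\log\E e^{X_j}-\tfrac12\log\E e^{2X_j}.
\]
Since $a$ is always a node, $\beta_0-\tb_0$ takes the same value at $a$ and on a dense set. Continuity and centering give (iii).
\end{proof}

\subsection{Genericity of the conditions}

Let $\mathcal F_L$ be the space of centered $\R^d$-valued trigonometric polynomials of period $b-a$ and degree at most $L$, with the $L^2$ norm. Call $\beta\in\mathcal F_L$ \emph{primitive} if its multiples are the only $\gamma\in\mathcal F_L$ for which $\dot\gamma(s)$ is parallel to $\dot\beta(s)$ for all $s$.

\begin{proposition}\label{prop:generic}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For $L\ge1$, almost every $\beta\in\mathcal F_L$ is regular, is primitive, and has rank at least two.
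\item Let $\beta^\circ$ be smooth, let $\epsilon>0$, and let $\xi_k$ be independent $N(0,I_d)$ vectors. After centering, $\beta=\beta^\circ+\epsilon\sum_{k\ge1}\xi_ks^k/k!$ is almost surely regular and nonresonant.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with regularity in both cases. In (ii), condition on all $\xi_k$ except $\xi_1$. The affine maps from the free coefficients to $\dot\beta(s)$ and to $\beta(s)-\beta(t)$ are onto $\R^d$ whenever $s\neq t$ (modulo the period in (i)). By the parametric form of Sard's theorem, for almost all coefficients zero is a regular value of each of
\[
s\mapsto\dot\beta(s),\qquad t\mapsto\beta(t)-\beta(a),\qquad t\mapsto\beta(t)-\beta(b),\qquad (s,t)\mapsto\beta(s)-\beta(t),
\]
with arguments distinct and in $(a,b)$. Since $d\ge2$, the first three maps have no zeros, and the zeros of the fourth are crossings. Almost surely $\dot\beta(a)$ and $\dot\beta(b)$ are nonzero as well, and in (ii) $\beta(a)\ne\beta(b)$. So $\beta$ is regular. A closed regular curve cannot lie in a line, which gives the rank condition in (i).

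For primitivity, let $\zeta=e^{2\pi is/(b-a)}$. Write $P_k=\zeta^L\dot\beta_k$ and $Q_k=\zeta^L\dot\gamma_k$, which are polynomials in $\zeta$ of degree at most $2L$. The resultant of $P_1$ and $P_2$ is a polynomial in the coefficients. It is nonzero when $\beta_1$ and $\beta_2$ are the sine and cosine of degree $L$. So, almost everywhere, $P_1$ has degree $2L$ and is coprime to $P_2$. Parallelism means that $Q_kP_1=Q_1P_k$ for all $k$. Taking $k=2$ shows that $Q_1$ is a constant multiple of $P_1$. Then each $Q_k$ is the same multiple of $P_k$.

In (ii), the pair $(\dot\beta(s),\ddot\beta(s))$ has a density for each rational $s$, so the two vectors are almost surely independent. Now fix $\theta\ne0$ and $J$. A rational relation among the gaps has the form $\sum_{j=0}^Jn_j\,\theta\cdot\beta(s_j)=0$, with a nonzero integer vector $n$ whose entries sum to zero.

Regard the left side as a function of $(\theta\cdot\xi_1,\ldots,\theta\cdot\xi_J)$, with everything else fixed. Restrict it to the open set on which there are $J+1$ nodes, the interior ones nondegenerate and the endpoints noncritical, and label the nodes from left to right. Its partial derivatives there are $\epsilon\sum_jn_js_j^k/k!$ for $1\le k\le J$. Because $\sum_jn_j=0$, Vandermonde's determinant shows that they do not all vanish. The relation thus has probability zero. A countable union over $J$ and $n$, followed by Fubini's theorem, completes the proof.
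\end{proof}

\subsection{Nonidentification under a common response}

\begin{theorem}\label{thm:failure}
Let $\beta=v\,\beta_*$, where $v\in\R^d\setminus\{0\}$ and $\beta_*$ is a smooth nonmonotone scalar function. There is an infinite-dimensional family of distinct smooth curves $\tb=v\,\tb_*\ne\beta$, each with a map $\Psi:C^\infty[a,b]\to C^\infty[a,b]$, such that
\[
m(x;\tb,\Psi(V))=m(x;\beta,V)\qquad\text{for all }x\text{ and }V.
\]
The density in the new model has strictly larger variance. If $V_t$ is stationary and bounded, so is $\Psi(V_t)$.
\end{theorem}

\begin{proof}
Since $\beta_*$ is nonmonotone, an interval of values is attained at least twice in $(a,b)$. By Sard's theorem one of these values is regular. So there are open intervals $I_1<I_2$, on each of which $\beta_*$ is strictly monotone, and a diffeomorphism $S_+:I_1\to I_2$ with $\beta_*\circ S_+=\beta_*$.

Take any nonzero $\zeta\in C_c^\infty(I_1)$ with $\zeta\ge0$ and $\sup|\dot\zeta|<1$. Then $S_-(s)=s-\zeta(s)$ is a diffeomorphism of $[a,b]$ that fixes every point outside $I_1$. Put $q=\zeta/(S_+-S_-)$ on $I_1$ and $q=0$ elsewhere. We have $0\le q<1$.

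Consider the Markov kernel that sends $s$ to $S_+(s)$ with probability $q(s)$ and to $S_-(s)$ otherwise. It preserves the mean, since $S_-+q(S_+-S_-)=s$. With $\tb_*=\beta_*\circ S_-^{-1}$, the value of $\tb_*$ at either destination is $\beta_*(s)$. The kernel maps $e^V$ to the positive smooth function
\[
\widetilde w=\frac{(1-q)e^V}{\dot S_-}\circ S_-^{-1}+\frac{q\,e^V}{|\dot S_+|}\circ S_+^{-1},
\]
where the second term is extended by zero. It therefore maps $e^{x\cdot\beta+V}$ to $e^{x\cdot\tb}\,\widetilde w$, for every $x$.

Let $\Psi(V)$ be the centered version of $\log\widetilde w$. The new density is a nontrivial mean-preserving spread of the old one, which proves the claims about the mean and variance. Distinct choices of $\zeta$, including $\zeta=0$, give functions $\tb_*$ that agree outside $I_1$ and differ inside it. They remain distinct after centering. The last claim follows from the formula for $\widetilde w$.
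\end{proof}

\begin{remark}
Analyticity does not by itself prevent this failure. On $[-1,1]$ take $\beta_*=-s^2$ and $S(s)=s+\epsilon s(1-s^2)$, with $0<\epsilon<1/2$. The kernel that sends $s$ to $\pm S(s)$ with probabilities $\{1\pm s/S(s)\}/2$ gives the analytic competitor $\beta_*\circ S^{-1}$.
\end{remark}

\section{Estimation from the path of means}

\subsection{Strong consistency with two forcings}

\begin{assumption}\label{as:path}
The sequence $(\varepsilon_t)_{t\in\mathbb Z}$ is i.i.d., and
\[
x_t=\mu_X+\sum_{j=1}^t\xi(\varepsilon_j)+\eta_t\in\R^2.
\]
The vector $\xi(\varepsilon_1)$ has mean zero, finite variance, and a Lebesgue density. The pair $(\eta_t,V_t)$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$.
\end{assumption}

This is the usual decomposition of an integrated linear process into a random walk and a stationary part. It allows serial dependence and endogeneity. For a nonnegative $\varphi\in C_c(\R^2)$ with integral one, put
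\[
\widehat M_p(\varphi)=\frac{\sum_{t=1}^T\varphi(x_t)\,\bar y_t^{\,p}}{\sum_{t=1}^T\varphi(x_t)},\qquad\text{with }0/0=0.
\]
Fix a sequence $(\varphi_l)$ of such functions that separates continuous functions on $\R^2$. Let $\mathcal P$ be a set of models that satisfy Assumptions~\ref{as:noise} and~\ref{as:curve}. Suppose that it contains the true model and is compact under uniform convergence of $\beta$ and weak convergence of the law of $V$ on $C[a,b]$. Let $\widehat\beta$ be the curve of a model that minimizes over $\mathcal P$, to within $1/T$, the criterion
\begin{equation}\label{eq:md}
\sum_{l\ge1}2^{-l}\sum_{p=1}^2\Big|\widehat M_p(\varphi_l)-\int\varphi_lM_p\Big|.
\end{equation}

\begin{theorem}\label{thm:path}
Under Assumption~\ref{as:path}, $\widehat M_p(\varphi)\to\int\varphi M_p$ almost surely for $p=1,2$. Suppose further that either $\beta$ is nonresonant, or $\beta$ has rank two and all curves in $\mathcal P$ are real analytic. Then $\sup_s|\widehat\beta(s)-\beta(s)|\to0$ almost surely.
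\end{theorem}

\begin{proof}
Let $\mathbf e=(\varepsilon_t)_{t\in\mathbb Z}$ and $S_t=\sum_{j=1}^t\xi(\varepsilon_j)$. The map $\Theta(\mathbf e,y)=(\text{shift}\,\mathbf e,\ y+\xi(\varepsilon_1))$ preserves $\mu=\mathbb P\otimes\text{Leb}$. Let $\varrho(y)$ be a positive continuous probability density on $\R^2$. A planar random walk with mean zero and finite variance returns to every neighborhood of the origin infinitely often \citep{chung1951}. Hence $\sum_t\varrho(y+S_t)=\infty$ almost surely, and \ref{R:hopf} applies.

We claim that the limit in \ref{R:hopf} is $\int f\,d\mu$. Suppose first that $f$ depends only on $y$ and finitely many $\varepsilon_j$. Changing the $\varepsilon_j$ with $j\le0$, or permuting finitely many with $j\ge1$, alters only finitely many terms of either sum. By the Hewitt--Savage law, the limit is a function $l(y)$ alone.

Invariance gives $l(y+u)=l(y)$ for almost every $y$, for all $u$ in a set of positive measure. Such $u$ form a group, which must be all of $\R^2$. So $l$ is constant, and integration identifies the constant. These functions $f$ are dense in $L^1(\mu)$ and conditional expectation is continuous, which proves the claim.

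For $p=0,1,2$, apply the claim to
\[
f_{\varphi,p}(\mathbf e,y)=\varphi(y+\eta_0)\,m(y+\eta_0;\beta,V_0)^p.
\]
By translation invariance of Lebesgue measure, $\int f_{\varphi,p}\,d\mu=\int\varphi M_p$, whatever the dependence between $\eta_0$ and $V_0$. Also $f_{\varphi,p}\circ\Theta^t(\mathbf e,\mu_X)=\varphi(x_t)\bar y_t^{\,p}$. Almost surely the ratio limits hold for almost every starting point $y$. It remains to pass to $y=\mu_X$.

Let $\varphi^*\in C_c(\R^2)$ be nonnegative and equal to one within distance one of the support of $\varphi$. The gradient of $m$ in $x$ is a covariance of $s$ and $\beta(s)$, so it is bounded uniformly in $V$. Given $\epsilon>0$, every $y$ close enough to $\mu_X$ therefore satisfies, for all $t$,
\[
|\varphi(x_t)\bar y_t^{\,p}-f_{\varphi,p}\circ\Theta^t(\mathbf e,y)|\le\epsilon\,f_{\varphi^*,0}\circ\Theta^t(\mathbf e,y).
\]
Choose such a $y$ at which the ratio limits hold. All limit points of $\sum_t\varphi(x_t)\bar y_t^{\,p}/\sum_t\varrho(y+S_t)$ lie within $\epsilon\int\varphi^*$ of $\int\varphi M_p$. Dividing by the case $p=0$ and letting $\epsilon\to0$ proves the first assertion.

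All the moments are uniformly bounded, so \eqref{eq:md} converges almost surely, uniformly over $\mathcal P$. Its limit is continuous on $\mathcal P$ and vanishes exactly at the models with the true $M_1$ and $M_2$. By Theorem~\ref{thm:analytic} or~\ref{thm:smooth}, all such models have the true curve. Compactness completes the proof.
\end{proof}

\subsection{A root-$T$ estimator in a Fourier space}

In \eqref{eq:lms}, let $\gamma$ range over the unit sphere of $\mathcal F_L$, and let the median be the $\lceil T/2\rceil$th smallest value. The ratio $x_t/|x_t|$ may be any unit vector when $x_t=0$.

\begin{theorem}\label{thm:rate}
Let $d\ge2$, and let $\beta\in\mathcal F_L$ be regular and primitive. Suppose that $V_t$ is stationary in $C^1[a,b]$ and that $T^{-1/2}x_{\lfloor T\cdot\rfloor}$ converges weakly to a Brownian motion $W$ with positive definite covariance. Then
\[
\min_{\pm}\Big\|\widehat\gamma\mp\frac{\beta}{\|\beta\|}\Big\|=O_p(T^{-1/2}).
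\]
\end{theorem}

\begin{proof}
The curve is closed, so $s_0(x)$ is interior for every admissible $x$. Define the linear functional $\ell_x(\gamma)=|x|^{-1}x\cdot\dot\gamma(s_0(x))$, and set $\ell_x=0$ for inadmissible $x$. Then $\ell_x(\beta)=0$. Write $\widehat\gamma=c\beta+\widehat\delta$ with $\widehat\delta\perp\beta$. It suffices to show that $\|\widehat\delta\|=O_p(T^{-1/2})$.

\medskip\noindent\emph{Step 1: many small residuals.}
Let $\mathcal K$ be a compact set of admissible vectors and let $K<\infty$. Laplace's method gives
\[
|m(rx;\beta,V)-s_0(x)|\le C/r\qquad(r\ge1,\ x\in\mathcal K,\ \|V\|_1\le K).
\]
Indeed, in the coordinate $\phi=v^2/2$, the amplitude of $N$ is a multiple of $v$ plus $O(v^2)$. The linear term integrates to zero over a symmetric interval, so $N=O(r^{-3/2})$, while $Z\ge cr^{-1/2}$.

Call $t$ \emph{good} if $T^{-1/2}x_t\in\mathcal K$ and $\|V_t\|_1\le K$. Fix $\epsilon>0$. By Lemma~\ref{lem:adm}, weak convergence, and Markov's inequality, we can choose $\mathcal K$ and $K$ so that, for large $T$, at least $3T/4$ indices are good with probability at least $1-\epsilon$.

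At a good index, the residual in \eqref{eq:lms} equals $|\ell_{x_t}(\gamma)|+O(T^{-1/2})$, uniformly over unit $\gamma$. On the event just described, the criterion at $\beta/\|\beta\|$ is therefore at most $CT^{-1/2}$. The same is then true at $\widehat\gamma$. Hence at least $T/4$ indices satisfy
\begin{equation}\label{eq:small}
|\ell_{x_t}(\widehat\delta)|\le CT^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: nondegeneracy.}
For nonzero $\delta\perp\beta$, the set $\{x:\ell_x(\delta)=0\}$ is null. To see this, note that $\ell_x(\delta)$ is real analytic on each component of the admissible set. If its zero set had positive measure, it would vanish on an open set. For every $s$ in some interval, $x\cdot\dot\delta(s)$ would then vanish on a relatively open subset of the hyperplane $\dot\beta(s)^\perp$. So $\dot\delta$ would be parallel to $\dot\beta$ on that interval, and by analyticity everywhere. This contradicts primitivity.

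Let $n$ be the dimension of the orthogonal complement of $\beta$ in $\mathcal F_L$. Let $D(x^1,\ldots,x^n)$ be the absolute determinant of $\ell_{x^1},\ldots,\ell_{x^n}$ in an orthonormal basis of that complement. Any fewer than $n$ functionals have a common nonzero null vector, and almost every further $\ell_x$ does not annihilate it. By induction, $D>0$ almost everywhere.

The function $D$ is scale invariant and almost everywhere continuous. For distinct positive $r_i$, the vector $(W(r_1),\ldots,W(r_n))$ has a density. Consequently,
\[
\lim_{u\downarrow0}\ \limsup_{T\to\infty}\ T^{-n}\sum_{t_1,\ldots,t_n\le T}\mathbb P\{D(x_{t_1},\ldots,x_{t_n})\le u\}=0.
\]
By Markov's inequality there is $u>0$ such that, for large $T$ and with probability at least $1-\epsilon$, fewer than $(T/4)^n$ tuples have $D\le u$.

\medskip\noindent\emph{Step 3: conclusion.}
With probability at least $1-2\epsilon$, some tuple of indices satisfying \eqref{eq:small} has $D>u$. If $\widehat\delta\ne0$, compute that determinant in an orthonormal basis whose first element is $\widehat\delta/\|\widehat\delta\|$. The $\ell_x$ are uniformly bounded, so $u<CT^{-1/2}/\|\widehat\delta\|$. This is the required bound.
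\end{proof}

\end{document}
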